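# Limits of Unified Pessimism: The Trade-off Frontier of Reward-Blind Radii under Total Variation and Wasserstein Mismatch

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang, Sun and Zou (2024) handle scarce data and model mismatch in offline reinforcement learning with one device: they enlarge the radius of the uncertainty set. Under total variation they obtain two guarantees. One has extra factors of the horizon and the number of states, and the other depends on the smallest positive sampling probability $\mu_{\min}$. We determine how far these guarantees can be improved by radii chosen without the rewards.

We consider sample complexities of the form $(\alpha C^{\pi^*}S+\beta/\mu_{\min})(1-\gamma)^{-2}\epsilon^{-2}$, where $C^{\pi^*}$ is the unknown concentrability coefficient. Let $R$ be the mismatch radius, and assume that $L=(1-\gamma+\gamma R)^{-1}$ is at least 8. Up to logarithmic factors, $(\alpha,\beta)$ is attainable under total variation if and only if $\alpha\ge L^2$ or $\beta(\alpha+\beta)\ge L^2$. We also find the attainable region for optimal-transport balls, including Wasserstein balls, in the worst case over costs with a given range. Its boundary can have two separate hyperbolic arcs. A one-parameter family of radii attains the whole region without burn-in, and the lower bound holds even for rules that know the true transition kernel. A penalty that uses the value function attains $(L,0)$ under total variation, so the trade-off is a cost of the method.

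## 1 Introduction

An offline reinforcement learning (RL) agent must learn from a fixed dataset, and it may be deployed in an environment other than the one that produced the data. The usual remedy for poor coverage is a lower confidence bound (LCB) on values [7, 12]. The usual remedy for mismatch is to optimize against a ball of transition kernels [6, 9]. Wang, Sun and Zou [14] proposed to merge the two. Their algorithm solves one robust Markov decision process (MDP), whose radius is the mismatch level $R$ plus a data-dependent amount $\kappa_s^a$.

For total variation (TV) they analyze two choices of $\kappa_s^a$. With $H=(1-\gamma)^{-1}$, the stated sample complexities are
$$
\tilde{\mathcal O}\Big(\frac{H^4C^{\pi^*}S^2}{\epsilon^2}\Big)\qquad\text{and}\qquad \tilde{\mathcal O}\Big(\frac{H^3(C^{\pi^*}S+1/\mu_{\min})}{\epsilon^2}\Big).
$$
The second has the better horizon factor. However, a single rarely sampled action makes it arbitrarily weak, even if the comparator policy never takes that action. This raises two questions. Can some other radius keep the factor $H^3$ and remove $\mu_{\min}$? And what does the method cost for Wasserstein balls, to which a footnote of [14] says that it extends?

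We answer both by studying all guarantees of the form
$$
\text{sub-optimality gap}\ \le\ H\sqrt{\frac{\alpha\, C^{\pi^*}S+\beta/\mu_{\min}}{N}}. \tag{1}
$$
We allow any transport cost with off-diagonal values in $[c_{\min},1]$, so TV is the case $c_{\min}=1$. The answer depends on three numbers:
$$
L=\frac1{1-\gamma+\gamma R},\qquad K=\frac{L}{\max\{c_{\min},R\}},\qquad M=L+KLR. \tag{2}
$$
Our contributions are as follows.

**The attainable region.** Suppose that $L\ge8$ and that the radii are chosen without the rewards or $C^{\pi^*}$. Up to logarithmic factors, (1) can be guaranteed for all such costs exactly when $(\alpha,\beta)$ lies in
$$
\mathcal F=\{\alpha\ge K^2\}\ \cup\ \{\alpha\beta\ge K^2\}\ \cup\ \{\beta\ge L\text{ and }\beta(\alpha+\beta)\ge M^2\}. \tag{3}
$$
For TV with $R\le 1-\gamma$, the answer to the first question is therefore no. The lower bound uses one kernel and three reward functions. With constant probability, no choice of radii serves all three.

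**Radii that attain the region.** Radii of order $\sqrt{\theta/N(s,a)}$, with $\theta\in[0,1]$, cover all of $\mathcal F$. For small $\theta$ they are too small to guarantee pessimistic value estimates. We control the remaining optimism with an entropy analogue of the law of total variance.

**A separation from LCB.** A Bernstein penalty attains $(M,0)$ up to logarithmic factors. Among guarantees free of $\mu_{\min}$, reward-blind radii therefore lose a factor $K^2/M$ when $L\ge8$. This factor is of order $L$ for TV. For Wasserstein balls it is unbounded at a fixed discount factor.

## 2 Preliminaries

### 2.1 Markov Decision Process

An MDP has $S$ states, $A$ actions, a kernel $\mathsf P=(\mathsf P_s^a)$, deterministic rewards $r(s,a)\in[0,1]$, a discount factor $\gamma\in[0,1)$ and an initial distribution $\rho$. We write $V_{\mathsf Q}^\pi$ for the discounted value of a policy $\pi$ under a kernel $\mathsf Q$. Its normalized discounted occupancy measure from $\rho$ is $d_{\mathsf Q}^\pi$.

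For a distribution $q$ and a function $f$, we write $qf$ for the mean and $\mathrm{sd}_q(f)$ for the standard deviation. We set $\mathrm{Span}(f)=\max f-\min f$ and $x\wedge y=\min\{x,y\}$.

### 2.2 Distributionally Robust MDP

Fix $c_{\min}\in(0,1]$ and $R\in[0,1]$. A cost $c$ on pairs of states is *admissible* if $c(x,x)=0$ and $c(x,y)\in[c_{\min},1]$ for $x\ne y$. The ball $\mathcal B(q_0,R)$ consists of the distributions $q$ that have a coupling $X\sim q_0$, $Y\sim q$ with $\mathbb E\,c(X,Y)\le R$. The cost $\mathbf 1_{x\ne y}$ gives the TV ball. The $p$-th power of a metric gives the $p$-Wasserstein ball of radius $R^{1/p}$.

The target uncertainty set is $\mathcal P=\bigotimes_{s,a}\mathcal B(\mathsf P_s^a,R)$, and the robust value is $V_{\mathcal P}^\pi=\min_{\mathsf Q\in\mathcal P}V_{\mathsf Q}^\pi$. One kernel attains this minimum at all states, and a deterministic optimal policy exists [6, 9].

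The quantities in (2) satisfy
$$
1\le L\le H,\qquad LR\le1,\qquad L\le K,\qquad M\le 2\min\{K,L^2\}. \tag{4}
$$
Here $L$ bounds the span of robust values, $K$ bounds their one-step sensitivity to the radius, and $M$ plays the role of a variance.

## 3 Problem Formulation

The dataset has $N$ independent samples $(s_i,a_i,s_i',r(s_i,a_i))$, with $(s_i,a_i)\sim\mu$ and $s_i'\sim\mathsf P_{s_i}^{a_i}$. Let $\mu_{\min}$ be the smallest positive entry of $\mu$, and let $N(s,a)$ count the samples at $(s,a)$. At observed pairs, $\hat{\mathsf P}_s^a$ is the empirical next-state distribution and $\hat r=r$. At the other pairs, $\hat{\mathsf P}_s^a$ is uniform and $\hat r=0$.

**Assumption 1** (Robust single-policy clipped concentrability [12]). *The comparator $\pi^*$ is deterministic and, with $0/0=0$,*
$$
C^{\pi^*}=\max_{s,a,\ \mathsf Q\in\mathcal P}\frac{\min\{d_{\mathsf Q}^{\pi^*}(s,a),1/S\}}{\mu(s,a)}<\infty .
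$$

The numerator is at most $1/S$, with equality at some pair. Hence
$$
1\le C^{\pi^*}S\le 1/\mu_{\min}. \tag{5}
$$

We study the algorithm of [14], with arbitrary tie-breaking.

**Algorithm 1.** Given radii $\kappa_s^a\ge0$, let $\tilde\sigma_s^a(V)=\min\{qV:q\in\mathcal B(\hat{\mathsf P}_s^a,R+\kappa_s^a)\}$. Compute the fixed point $\tilde V$ of
$$
(\tilde{\mathbf T}V)(s)=\max_a\{\hat r(s,a)+\gamma\tilde\sigma_s^a(V)\},
$$
and output a deterministic greedy policy $\tilde\pi$. Its *gap* is $V_{\mathcal P}^{\pi^*}(\rho)-V_{\mathcal P}^{\tilde\pi}(\rho)$.

**Definition 1.** A *reward-blind rule* chooses the radii, possibly at random, from the transitions $(s_i,a_i,s_i')_{i\le N}$ and from $(S,A,\gamma,R,c,\delta,\rho,\mathsf P,\mu)$. It does not see the rewards, $\pi^*$ or $C^{\pi^*}$.

Every radius in [14] is reward-blind. Access to $\mathsf P$ and $\mu$ only strengthens our lower bound, and our own radii do not use it.

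**Definition 2.** Fix $(\gamma,R,c_{\min},S,A,N,\delta)$. A method *attains* $(\alpha,\beta)\in[0,\infty)^2$ if (1) holds with probability at least $1-\delta$ for every admissible cost, every $(\mathsf P,r,\mu,\rho)$, and every $\pi^*$ satisfying Assumption 1.

Throughout, $C_0,C_1,\dots$ are universal constants, and
$$
\iota=\log\frac{1000\,SAN^2HK}{\delta},\qquad \Lambda=1+\log L,\qquad \omega_s^a=\frac{\iota}{\max\{N(s,a),\iota\}} .
$$

## 4 Radius Design and Main Results

### 4.1 Lower Bound

Consider a rarely sampled action that can lead to two destinations. The adversary may have to pay much more to divert mass from the first than from the second. If the data overstate the probability of the first, a large radius is needed to correct the error. The same radius then removes too much mass from the second. Which destination matters depends on the reward, which the rule cannot see.

**Theorem 1.** *Let $L\ge8$, $S\ge5$ and $A=3$. Choose $\ell\in[8,L]$, $D\in[\max\{c_{\min},8R\},1]$ and $0<\mu_0\le 1/(C_0S)$, and put $\eta=1/\ell+R/D$. There exist an admissible ultrametric cost, a kernel $\mathsf P$, an initial distribution $\rho$, and a fully supported $\mu$ with $\mu_{\min}=\mu_0$, with the following property.*

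*For every $N\ge C_0K^2\log(S)/\mu_0$, there are rewards $r_1,r_2,r_3$ with optimal comparators $\pi_1^*,\pi_2^*,\pi_3^*$, where $C^{\pi_2^*},C^{\pi_3^*}\le3$. With probability at least $1/5$ over the transitions, every choice of radii satisfies at least one of the following:*

*(a) under $r_1$, the gap is at least $\dfrac{H}{C_0}\sqrt{\dfrac{K^2D^2\eta}{N\mu_0}}$;*

*(b) under $r_2$ or $r_3$, the gap is at least $\dfrac{H}{C_0}\sqrt{\dfrac{\ell^2\eta}{N\mu_0}}$.*

**Remark 1.** In (b) the comparator is well covered, yet the gap scales with $\mu_{\min}^{-1/2}$. The same $\mathsf P$ and $\mu$ work for all large $N$. The dependence on $\mu_{\min}$ is therefore part of the leading $N^{-1/2}$ term and cannot be moved into a burn-in condition on $\mathsf P$ and $\mu$.

### 4.2 Upper Bound

For $\theta\in[0,1]$, set
$$
\kappa_s^a=5\sqrt{\theta\,\omega_s^a}\ \text{ if }N(s,a)>0,\qquad \kappa_s^a=1\ \text{ otherwise}. \tag{6}
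$$
Define
$$
\alpha_\theta=M+\theta K^2,\qquad 
\beta_\theta=\begin{cases}0,&\theta=1,\\ 1/\theta,&1/L\le\theta<1,\\ L+\min\{KLR,\ L^2R^2/\theta\},&0<\theta<1/L,\\ M,&\theta=0.\end{cases}
$$

**Theorem 2.** *Consider any admissible cost, any $N\ge1$ and any $\delta\in(0,1)$. With probability at least $1-\delta$, Algorithm 1 with the radii (6) satisfies*
$$
V_{\mathcal P}^{\pi^*}(\rho)-V_{\mathcal P}^{\tilde\pi}(\rho)\le C_1\Lambda H\sqrt{\frac{\iota\,(\alpha_\theta C^{\pi^*}S+\beta_\theta/\mu_{\min})}{N}}
$$
*for all comparators satisfying Assumption 1.*

**Remark 2.** The main step is the bound $\beta_\theta=1/\theta$. In the dual problem, a multiplier $\lambda$ truncates the shifted value function at height $\lambda$, and the extra radius subtracts $\lambda\kappa_s^a$. The variance of the truncated function is at most $2\lambda$ times an entropy (Lemma 8). After maximizing over $\lambda$, the optimism that remains is proportional to this entropy. Its average along a trajectory is only logarithmic in $L$ (Lemma 9).

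### 4.3 The Frontier

The two bounds match.

**Theorem 3.** *Let $\mathcal F$ be the region (3).*

*(i) For every $(\alpha,\beta)\in\mathcal F$, there is a $\theta$ such that (6) attains $(C_2\Lambda^2\iota\,\alpha,\ C_2\Lambda^2\iota\,\beta)$ for all $S,A,N,\delta$.*

*(ii) Let $L\ge8$, $S\ge5$, $A=3$, $\delta<1/15$ and $N\ge C_2K^4S\log S$. If a reward-blind rule attains $(\alpha,\beta)$, then $(C_2\alpha,C_2\beta)\in\mathcal F$.*

The next two remarks assume $L\ge8$ and suppress logarithmic factors.

**Remark 3 (Total variation).** Here $K=L$ and $L\le M\le2L$, so the condition becomes $\alpha\gtrsim L^2$ or $\beta(\alpha+\beta)\gtrsim L^2$. This settles how far both TV results of [14] can be improved.

- Their Theorem 1 gives $(SH^2,0)$. It improves to $(L^2,0)$, and no further with $\beta=0$.
- Their Theorem 2 gives $(H,H)$, which improves to $(L,L)$. For $R\le1-\gamma$ it is already on the frontier: dividing $\beta$ by a large factor $t\le H$ multiplies $\alpha$ by order $t$.
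- The pair $(L,L)$ is attained at $\theta=0$, with no enlargement at any observed pair.

**Remark 4 (Wasserstein).** Take a $p$-Wasserstein ball of radius $\varrho$ for a metric whose nonzero distances lie in $[d_0,1]$. Roots of ultrametrics are metrics, so Theorem 3 applies to this class. The best guarantee free of $\mu_{\min}$ has
$$
\alpha\asymp L^2/\max\{d_0,\varrho\}^{2p}.
$$
The frontier can also split. For $R=c_{\min}=H^{-2}$ we have $L\asymp H$, $K\asymp H^3$ and $M\asymp H^2$. The frontier is then $\alpha\beta\asymp H^6$ for $1\ll\beta\ll H$, and $\alpha\beta\asymp H^4$ for $H\ll\beta\ll H^2$.

### 4.4 Separation from Value-Dependent Penalties

To show that the trade-off is not information-theoretic, we adapt the Bernstein penalty of Li et al. [7]. For $\lambda\ge0$, write
$$
V_\lambda(x)=\min_y\{V(y)+\lambda c(x,y)\}.
$$
Put $f_\lambda=V_\lambda\wedge(\min V+L)$ and $b_s^a(f)=\max\{6\sqrt{\omega_s^a}\,\mathrm{sd}_{\hat{\mathsf P}_s^a}(f),\ 36\,\omega_s^aL\}$. In Algorithm 1, use instead
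$$
\tilde\sigma_s^a(V)=\max\Big\{\min V,\ \max_{0\le\lambda\le K}\big[\hat{\mathsf P}_s^af_\lambda-b_s^a(f_\lambda)-\lambda R\big]\Big\}. \tag{7}
$$

**Theorem 4.** *For all $S,A,N,\delta$, this method attains $(C_3\Lambda^2\iota M,\ 0)$.*

## 5 Related Works

### 5.1 Comparison with prior art

Table 1 expresses the closest TV guarantees in the form (1). We read Theorem 2 of [14] as a bound on the gap under the target set, as Remark 2 of that paper does.

| Result | Method | $(\alpha,\beta)$ |
|---|---|---|
| [3], with its own coverage coefficient | two nested sets | $(SH^2,0)$ |
| [14], Theorem 1 | enlarged radius | $(SH^2,0)$ |
| [14], Theorem 2 | enlarged radius | $(H,H)$ |
| [13], full coverage and small $\epsilon$ | no enlargement | $(0,L)$ |
| Theorem 2 | enlarged radius | $(L^2,0)$, and $(\theta L^2,1/\theta)$ for $1/L\le\theta<1$ |
| Theorem 3(ii), $L\ge8$ | any reward-blind radius | requires $\alpha\gtrsim L^2$ or $\beta(\alpha+\beta)\gtrsim L^2$ |
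| Theorem 4 | LCB | $(L,0)$ |

*Table 1: Guarantees under TV, up to logarithmic factors.*

The lower bounds in [7, 12, 13] apply to all algorithms, so they cannot separate radius enlargement from LCB. We know of no published lower bound that covers all reward-blind radii, or of published guarantees along either arc of $\mathcal F$.

### 5.2 Other related works

**Offline RL without mismatch.** For $R=0$, Li et al. [7] attain the minimax pair $(H,0)$. Panaganti et al. [10] obtain $(SH^2,0)$ with TV and Wasserstein confidence balls. Wang, Xiong and Zou [15] obtain the minimax rate with $\chi^2$ balls after a burn-in that depends on $\mu_{\min}$. An early version of [15] stated the pair $(H^2,0)$ for TV balls, by an argument in which [10] identifies an error. Xiao et al. [16] study the limits of count-based index rules in batch bandits.

**Robust RL and optimization.** Bernstein penalties were applied to finite-horizon TV-robust games in [8]. Petrik and Russel [11] argue for uncertainty sets adapted to the value function. Gao [5] shows that Wasserstein radii of order $n^{-1/2}$ can suffice in static problems without covering the true distribution.

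**Techniques.** We use transport duality [4], the leave-one-state-out argument of [1], and the span bound of [13]. Lemma 9 is modeled on the total variance argument of [2]. As in [13], our hard instances place the decision at a low-value state, to which the adversary keeps returning the agent.

## 6 Conclusion and Discussions

For transport mismatch and $L\ge8$, we determined up to logarithmic factors which guarantees of the form (1) reward-blind radii can provide. Unifying the two kinds of pessimism in one radius forces a trade-off between the concentrability term and the $\mu_{\min}$ term. A value-dependent penalty avoids it.

**Limitations.** The lower bound concerns balls centered at the empirical kernel with $\kappa_s^a\ge0$. It does not cover radii tuned to the rewards or to $C^{\pi^*}$. For $c_{\min}<1$ it is a worst-case statement over costs, and a particular metric may allow more. We make no claim about $\chi^2$ or KL balls.

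## A Proofs of Section 4.1

In this section we subtract $1/2$ from all rewards, so that they lie in $[-1/2,1/2]$. This changes no gap, and it changes no greedy action when all pairs are observed. Note that $L\ge8$ gives $\gamma\ge7/8$ and $R\le1/8$.

**States and cost.** The states are $z,x_1,y_1,x_2,y_2$ and $S-5$ padding states, and $\rho$ is the point mass at $z$. We call $\{x_i,y_i\}$ *channel $i$*. Put
$$
(\ell_1,D_1)=(\ell,D),\qquad(\ell_2,D_2)=(L,\max\{c_{\min},8R\}),\qquad \eta_i=\frac1{\ell_i}+\frac R{D_i}\in\Big[\frac1L,\frac14\Big].
$$
Then $\eta_1=\eta$ and $K/8\le L/D_2\le K$. Give $z$ height $0$, give $x_i$ height $D_i$, and give every other state height $1$. The cost between two distinct states is the larger of their heights. This is an admissible ultrametric.

Removing a unit of mass from a state $s\ne z$ costs at least the height of $s$, and moving it to $z$ costs exactly that. Removing a unit from $z$ costs at least $D_2$.

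**Transitions.** The actions are $0,1,2$.

- At $z$, actions 1 and 2 both move to $x_i$ with probability $\eta_i$ for $i=1,2$, and otherwise stay at $z$.
- At $x_i$ and $y_i$, action 1 moves to $y_i$ with probability $R+(1-1/\ell_i)/\gamma$, and otherwise to $z$. This is at most 1 because $\ell_i\le L$.
- Every other pair is a *reset* and moves to $z$.

Set $\mu(z,1)=\mu_0$ and spread the remaining mass evenly. Every other pair then has mass at least $1/(3S)$.

**Rewards.** Each reward function has one *active* channel. Action 1 pays $1/4$ at both states of the active channel and $-1/2$ at both states of the other. Resets pay $0$. Put
$$
n=N\mu_0,\qquad \zeta=10^{-3}\sqrt{\eta/n},\qquad \varepsilon=\ell\zeta,\qquad \varepsilon'=LD\zeta/D_2 .
$$
Both $\varepsilon$ and $\varepsilon'$ are at most $K\zeta\le1/8$. The remaining rewards are:

| | active channel | $r(z,1)$ | $r(z,2)$ |
|---|---|---|---|
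| $r_1$ | 2 | $-\gamma/4+\varepsilon'/8$ | $-1/2$ |
| $r_2$ | 1 | $-1/2$ | $-\gamma/4+\varepsilon/16$ |
| $r_3$ | 1 | $-\gamma/4-\varepsilon/8$ | $-\gamma/4-\varepsilon/8$ |

Under $r_2$ and $r_3$, the pair $(z,2)$ has the same transitions as $(z,1)$ and at least its reward. Some optimal policy therefore avoids $(z,1)$, and its coefficient is at most 3.

**Empirical margins.** Fix the data and the radii. For channel $i$, define
$$
k_s=\big(\hat{\mathsf P}_s^1(y_i)-R-\kappa_s^1\big)_+\quad(s\in\{x_i,y_i\}),\qquad k_i^a=\Big(\hat{\mathsf P}_z^a(x_i)-\frac{R+\kappa_z^a}{D_i}\Big)_+\quad(a\in\{1,2\}),
$$
$$
u_i=\frac{1}{4(1-\gamma k_{y_i})},\qquad v_i=\frac14+\gamma k_{x_i}u_i .
$$
These quantities do not depend on the reward. When channel $i$ is active, the *margin* of action $a$ is $m_a=r(z,a)+\gamma k_i^av_i$.

**Proof of Theorem 1.** Work on the event of Lemma 1, and fix any radii. By (E3), $k_i^a\le3/(2\ell_i)$ for all $i$ and $a$. There are three cases.

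*Case 1: $\kappa_z^1>D\zeta$.* Use $r_1$. Since $k_{x_2},k_{y_2}\le1-R$, we have $v_2\le L/4$. By (E2), $k_2^1\le(1-\varepsilon')/L$. Hence
$$
m_1\le\varepsilon'/8-\gamma\varepsilon'/4<0,\qquad m_2\le-1/2+3/8<0 .
$$
Lemma 2 gives $\tilde\pi(z)=0$. By Lemma 3(i) and (ii), the gap is at least $\varepsilon'H/32\ge KD\zeta H/256$. This is (a).

*Case 2: $v_1<(1-\varepsilon)\ell/4$.* Use $r_2$. By (E4), $k_1^2\le(1+\varepsilon/2)/\ell$. Hence
$$
m_2\le\varepsilon/16-\gamma\varepsilon/8<0,\qquad m_1\le-1/2+3/8<0 .
$$
Again $\tilde\pi(z)=0$, and the gap is at least $\varepsilon H/64$. This is (b).

*Case 3: neither holds.* Use $r_3$. By (E2), $k_1^1\ge(1+3\varepsilon)/\ell$. Since $(1+3\varepsilon)(1-\varepsilon)\ge1+\varepsilon$,
$$
m_1\ge\gamma\varepsilon/4-\varepsilon/8>0 .
$$
Lemma 2 gives $\tilde\pi(z)\ne0$, and Lemma 3(iii) gives $V_{\mathcal P}^{\tilde\pi}(z)\le-\varepsilon H/24$. Always playing action 0 has value 0, so the gap is at least $\varepsilon H/24$. This is (b). $\square$

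**Lemma 1** (The data). *If $C_0$ is large enough, the following hold together with probability at least $1/5$:*

- *(E1) every pair is observed;*
- *(E2) $\hat{\mathsf P}_z^1(x_1)\ge\eta_1+4\zeta$ and $\hat{\mathsf P}_z^1(x_2)\le\eta_2$;*
- *(E3) $\hat{\mathsf P}_z^a(x_i)\le\eta_i+1/(2\ell_i)$ for $a,i\in\{1,2\}$;*
- *(E4) $\hat{\mathsf P}_z^2(x_1)\le\eta_1+\zeta/2$.*

*Proof.* Here $o(1)$ denotes a term that tends to 0 as $C_0\to\infty$, uniformly in all other parameters. The expected count of $(z,1)$ is $n\ge C_0K^2\log S$, and every other expected count is at least $C_0n/3$. By Chernoff's bound and a union bound, all counts are within a factor 2 of their means with probability $1-o(1)$. Condition on such counts. Then (E1) holds.

By Chebyshev's inequality, each inequality in (E3) fails with probability at most $8L^2/n=o(1)$. Likewise, (E4) fails with probability at most $24\eta/(\zeta^2C_0n)=o(1)$.

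For (E2), let $n'=N(z,1)$, and let $X_i$ count the transitions from $(z,1)$ to $x_i$. By the Berry–Esseen theorem, the distribution function of a standardized binomial variable of variance $v$ is within $v^{-1/2}$ of the standard normal one.

The variance of $X_1$ is at least $n/(4L)$. The threshold $n'(\eta_1+4\zeta)$ lies less than $0.01$ standard deviations above the mean. Together with (E3), this shows that $n'(\eta_1+4\zeta)\le X_1\le n'/2$ with probability at least $0.49-o(1)$.

Given such an $X_1$, the variable $X_2$ is binomial with parameters $n'-X_1$ and $\eta_2/(1-\eta_1)\in[1/L,1/3]$. Its mean is at most $n'\eta_2$, and its variance is at least $n/(6L)$. So $X_2\le n'\eta_2$ with conditional probability at least $1/2-o(1)$. The total probability is at least $0.245-o(1)$. $\square$

**Lemma 2** (The decision). *Assume (E1). If $m_1,m_2<0$, then $\tilde\pi(z)=0$. If $\max\{m_1,m_2\}>0$, then $\tilde\pi(z)\ne0$.*

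*Proof.* Let channel $i$ be active. Set $h(x_i)=v_i$, $h(y_i)=u_i$, and $h=0$ elsewhere.

Every $q$ in the empirical ball of $(z,a)$, for $a\in\{1,2\}$, has $q(x_i)\ge k_i^a$. Moving mass from $x_i$ to $z$ gives equality and leaves $q(y_i)=0$. Since $h\ge0$, it follows that $\tilde\sigma_z^a(h)=k_i^av_i$. In the same way, $\tilde\sigma_s^1(h)=k_su_i$ for $s\in\{x_i,y_i\}$. Every other empirical row is supported where $h=0$, so $\tilde\sigma_s^a(h)=0$ there.

Thus $\tilde{\mathbf T}h=h$ away from $z$, and $(\tilde{\mathbf T}h)(z)=\max\{0,m_1,m_2\}$. If both margins are negative, then $\tilde V=h$ and only action 0 is greedy at $z$.

If a margin is positive, then $\tilde{\mathbf T}h\ge h$. Monotonicity gives $\tilde V\ge\tilde{\mathbf T}h$, so $\tilde V(z)>0$. Action 0 yields at most $\gamma\tilde V(z)$ and is not greedy. $\square$

**Lemma 3** (True values). *Let $0<\tau\le1/8$, and let $\pi$ be deterministic.*

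*(i) If $\pi(z)=0$, then $V_{\mathcal P}^\pi(z)\le0$.*

*(ii) If $r(z,a)=-\gamma/4+\tau$ for some $a\in\{1,2\}$, then the optimal robust value at $z$ is at least $\tau H/4$.*

*(iii) If $\pi(z)\ne0$ and $r(z,\pi(z))=-\gamma/4-\tau$, then $V_{\mathcal P}^\pi(z)\le-\tau H/3$.*

*Proof.* Part (i) follows by evaluating $\pi$ under $\mathsf P$. For the other parts, let channel $i$ be active. We use the following comparison. If $r+\gamma\mathsf Qh\ge h+g$ along a policy, for a constant $g$, then its value under $\mathsf Q$ is at least $h+gH$. The same holds with both inequalities reversed.

(ii) Play $a$ at $z$, action 1 in the active channel, and action 0 elsewhere. Put $g=\tau/4$. Let $h=\ell_i(1/4-g)$ on the active channel, $h(z)=2g$, and $h=0$ elsewhere. Take any $\mathsf Q\in\mathcal P$.

- At $z$, the mass on $x_i$ is at least $1/\ell_i$. So $r+\gamma\mathsf Qh\ge\tau-g=h(z)+g$.
- In the active channel, the mass on $y_i$ is at least $(1-1/\ell_i)/\gamma$. So $r+\gamma\mathsf Qh\ge1/4+(1-1/\ell_i)h(y_i)=h+g$.
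- Elsewhere, the mass on $z$ is at least $7/8$. So $r+\gamma\mathsf Qh\ge2g(7/8)^2\ge g$.

The comparison proves (ii).

(iii) Form $\mathsf Q\in\mathcal P$ from $\mathsf P$ as follows. In rows $(z,1)$ and $(z,2)$, move mass $R/D_i$ from $x_i$ to $z$. In rows $(x_i,1)$ and $(y_i,1)$, move mass $R$ from $y_i$ to $z$. Put $g=\tau/3$. Let $h=\ell_i(1/4+g)$ on the active channel, $h(z)=0$, and $h=g$ elsewhere. Then $r+\gamma\mathsf Qh\le h-g$ along $\pi$:

- at $z$, the left side is at most $-\tau+2g=-g$;
- for action 1 in the active channel, equality holds;
- for action 1 in the other channel, the left side is at most $-1/2+g\le0$;
- for a reset at $s\ne z$, the left side is $0\le h(s)-g$.

Hence $V_{\mathcal P}^\pi(z)\le V_{\mathsf Q}^\pi(z)\le-gH$. $\square$

## B Proofs of Section 4.2

Rewards are again in $[0,1]$. Put
$$
W=\tilde V-\min\tilde V,\qquad g=(1-\gamma)\min\tilde V .
$$
By Lemma 7, $0\le W\le L$ and $0\le g\le1$. We work on the event of that lemma. With $\phi(x)=x\log x$, define
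$$
\mathrm{Ent}_q=q\,\phi(W)-\phi(qW).
$$
For a fixed pair we drop the indices $s,a$ and write
$$
\Psi_q(\lambda)=2\sqrt{\omega(\lambda\wedge L)\mathrm{Ent}_q}+2\sqrt{\omega(\lambda\wedge L)\lambda R}+2\omega(\lambda\wedge L).
$$
This function is nondecreasing in $\lambda$.

For a deterministic policy $\pi$ and a kernel $\mathsf Q$, let $\nu$ be the state occupancy measure. With $r$ and $\mathsf Q$ evaluated along $\pi$, telescoping gives
$$
V_{\mathsf Q}^\pi(\rho)-\tilde V(\rho)=H\,\nu\big(r+\gamma\mathsf Q\tilde V-\tilde V\big). \tag{8}
$$

**Proof of Theorem 2.** Decompose the gap as
$$
\underbrace{V_{\mathcal P}^{\pi^*}(\rho)-\tilde V(\rho)}_{\text{Term A}}+\underbrace{\tilde V(\rho)-V_{\mathcal P}^{\tilde\pi}(\rho)}_{\text{Term B}} .
$$
At an observed pair, let $q$ minimize $qW$ over $\mathcal B(\mathsf P,R)$. Let $\lambda\le K$ be a corresponding dual optimizer from Lemma 6. Lemma 8 applies with $\xi=0$ and gives
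$$
qW-\tilde\sigma(W)\le(\mathsf P-\hat{\mathsf P})W_\lambda+\lambda\kappa\le\Psi_q(K)+5K\sqrt{\theta\omega}+1/N .
$$
So Lemma 4 bounds Term A, and Lemma 5 bounds Term B. The term $2H/N$ in Lemma 5 is absorbed because $\alpha_\theta C^{\pi^*}S\ge1$. $\square$

**Lemma 4** (Bound on Term A). *Let the maps $\tilde\sigma_s^a$ be regular in the sense of Appendix E. Suppose that at every observed pair, a minimizer $q$ of $qW$ over $\mathcal B(\mathsf P,R)$ satisfies*
$$
qW-\tilde\sigma(W)\le22\,\Psi_q(K)+5K\sqrt{\theta\omega}+1/N. \tag{9}
$$
*Then Term A is at most $500\Lambda Ht$, where $t=\sqrt{16\iota\alpha_\theta C^{\pi^*}S/N}$.*

*Proof.* Term A is at most $H$, so we may assume $t\le1/44$. Let $\mathsf Q\in\mathcal P$ consist of minimizers of $qW$, and let $\nu$ be the occupancy measure of $\pi^*$ under $\mathsf Q$. Put $y=(r+\gamma\mathsf Q\tilde V-\tilde V)_+$ and $Y=\nu y$. By (8), Term A is at most $HY$.

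Along $\pi^*$ we have $\tilde V\ge\hat r+\gamma\tilde\sigma(\tilde V)$. Hence
$$
y\le r-\hat r+(\mathsf QW-\tilde\sigma(W))_+ .
$$
At observed pairs, $y$ is therefore at most the right side of (9). The same is true at unobserved pairs, where $\omega=1$ and $y\le1+L\le\Psi_q(K)$.

Next, $r+\gamma\mathsf Q\tilde V-\tilde V=r-g+\gamma\mathsf QW-W$. Since $g\le1$ and $(1-\gamma)L\le1$, this gives $\mathsf QW-W\le y+2$. Lemma 9 then yields
$$
\sum_s\nu(s)\mathrm{Ent}_{\mathsf Q_s}\le\Lambda(6+Y).
$$
By Lemma 7(i) and Assumption 1,
$$
\nu\omega\le\frac{8\iota C^{\pi^*}}N\sum_s\max\{1,S\nu(s)\}\le\frac{t^2}{\alpha_\theta}.
$$
Each of $L$, $KLR$ and $\theta K^2$ is at most $\alpha_\theta$. Averaging the bound on $y$ and applying Cauchy–Schwarz gives
$$
Y\le22\Big(2t\sqrt{\Lambda(6+Y)}+2t+2t^2\Big)+5t+1/N .
$$
Use $2\sqrt{\Lambda(6+Y)}\le\Lambda+6+Y$, together with $22t\le1/2$ and $1/N\le t$. This gives $Y/2\le22t(\Lambda+9)+6t$, so $Y\le500\Lambda t$. $\square$

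**Lemma 5** (Bound on Term B). *For the radii (6), Term B is at most $H(60\Lambda t+2/N)$, where $t=\sqrt{8\iota\beta_\theta/(N\mu_{\min})}$.*

*Proof.* Term B is at most $H$, so we may assume $10\Lambda t\le1$. By Lemma 7(i), every observed pair has $\beta_\theta\omega\le t^2\le1$. We claim that for every pair and every $q\in\mathcal B(\mathsf P,R)$,
$$
\tilde\sigma(W)-qW\le5t(1+\mathrm{Ent}_q)+1/N. \tag{10}
$$

At an unobserved pair the ball is the whole simplex, so $\tilde\sigma(W)=0$ and (10) holds. At an observed pair, let $\lambda\le K$ be a dual optimizer for $\tilde\sigma(W)$, and put $\xi=qW-\mathsf PW_\lambda+\lambda R$. By Lemma 8, $\xi\ge0$ and
$$
\tilde\sigma(W)-qW=(\hat{\mathsf P}-\mathsf P)W_\lambda-\xi-\lambda\kappa\le\Psi_q(\lambda)-5\lambda\sqrt{\theta\omega}+1/N. \tag{11}
$$

*Case $\theta=1$.* Since $0\le W_\lambda\le\lambda$, Lemma 7(ii) gives $(\hat{\mathsf P}-\mathsf P)W_\lambda\le2\lambda\sqrt\omega+1/N$. The equality in (11) then gives (10).

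*Case $1/L\le\theta<1$.* Here $R\le\theta$ and $\omega\le\theta$. The last two terms of $\Psi_q(\lambda)$ are therefore each at most $2\lambda\sqrt{\theta\omega}$. Hence
$$
\Psi_q(\lambda)-5\lambda\sqrt{\theta\omega}\le2\sqrt{\omega\lambda\,\mathrm{Ent}_q}-\lambda\sqrt{\theta\omega}\le\sqrt{\omega/\theta}\;\mathrm{Ent}_q\le t\,\mathrm{Ent}_q .
$$

*Case $\theta<1/L$.* Here $\omega L\le t^2$. The first and third terms of $\Psi_q(\lambda)$ sum to at most $2t\sqrt{\mathrm{Ent}_q}+2t$. What remains is at most
$$
2\sqrt{\omega L\lambda R}-\lambda\sqrt{\theta\omega}.
$$
This is at most $2\sqrt{\omega KLR}$, and also at most $LR\sqrt{\omega/\theta}$ when $\theta>0$. It is thus at most $2t$. Since $2\sqrt{\mathrm{Ent}_q}\le1+\mathrm{Ent}_q$, (10) follows.

Now let $\mathsf Q\in\mathcal P$ be a worst-case kernel for $\tilde\pi$, with occupancy measure $\nu$. Put $x=(\tilde\sigma(W)-\mathsf QW)_+$ along $\tilde\pi$, and $X=\nu x$. Since $\tilde\pi$ is greedy and $\hat r\le r$, (8) shows that Term B is at most $HX$.

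Also $W=\hat r-g+\gamma\tilde\sigma(W)\le1+\mathsf QW+x$. By Lemma 9 and (10),
$$
X\le5t\big(1+\Lambda(5+X)\big)+1/N .
$$
As $5\Lambda t\le1/2$, we obtain $X\le60\Lambda t+2/N$. $\square$

## C Proofs of Section 4.3

**Proof of Theorem 3(i).** We apply Theorem 2 and use (4).

If $\alpha\ge K^2$, take $\theta=1$. Then $\alpha_\theta\le3\alpha$ and $\beta_\theta=0$.

If $\alpha<K^2\le\alpha\beta$ and $\beta\le L$, take $\theta=1/\beta\in[1/L,1)$. Then $\beta_\theta=\beta$. Since $M\le2K\le2K^2/\beta$, we also have $\alpha_\theta\le3\alpha$.

Every remaining point of $\mathcal F$ has $\beta\ge L$ and $\beta(\alpha+\beta)\ge M^2/4$. Take $\theta=L^2R^2/(2\beta)<1/L$, so that $\beta_\theta\le3\beta$. Both $M$ and $\theta K^2\le M^2/(2\beta)$ are at most $2(\alpha+\beta)$. By (5),
$$
\alpha_\theta C^{\pi^*}S+\beta_\theta/\mu_{\min}\le4\alpha C^{\pi^*}S+7\beta/\mu_{\min}.\qquad\square
$$

**Proof of Theorem 3(ii).** The set $\mathcal F$ is closed under increasing either coordinate, and we may assume $\alpha<K^2$. Apply Theorem 1 with $\mu_0=1/(C_0^2SK^2)$. This is allowed when $C_2\ge C_0^3$.

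The rule is reward-blind, so we can use the same transitions and radii for all three rewards. Since $3\delta<1/5$, there is an outcome on which the conclusion of Theorem 1 holds and (1) holds for all three rewards.

Alternative (a), together with (5), gives $\alpha+\beta\ge K^2D^2\eta/C_0^2$. Alternative (b) gives $3\alpha S\mu_0+\beta\ge\ell^2\eta/C_0^2$, where $3\alpha S\mu_0\le3/C_0^2$ and $\ell^2\eta\ge8$. Put $(\bar\alpha,\bar\beta)=2C_0^2(\alpha,\beta)$. For every allowed $(\ell,D)$ we obtain
$$
\bar\beta\ge\ell^2\eta\qquad\text{or}\qquad\bar\alpha+\bar\beta\ge K^2D^2\eta. \tag{12}
$$

*Suppose $\bar\beta<L/2$.* Take $D=1$ and $\ell=\max\{8,2\bar\beta\}$. The first alternative in (12) fails, so $\bar\alpha+\bar\beta\ge K^2/\ell$.

- If $\ell=8$, then $\bar\beta\le4\le K^2/16$, and so $\bar\alpha\ge K^2/16$.
- If $\ell=2\bar\beta$, then $\bar\alpha\bar\beta\ge K^2/2-\bar\beta^2\ge K^2/4$.

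*Suppose $\bar\beta\ge L/2$.* Take $\ell=L$. The function $D\mapsto L^2\eta=L+L^2R/D$ is continuous and nonincreasing. It is at least $M/8$ at the smallest allowed $D$, and at most $2L$ at $D=1$.

If this function is everywhere below $2\bar\beta$, then $\bar\beta\ge M/16$. Otherwise, take the largest $D$ at which it is at least $2\bar\beta$. There $2\bar\beta\le L^2\eta\le4\bar\beta$, so the second alternative in (12) holds. Hence
$$
4\bar\beta(\bar\alpha+\bar\beta)\ge(KLD\eta)^2=(KD+KLR)^2\ge M^2 .
$$

In every case $(16\bar\alpha,16\bar\beta)\in\mathcal F$. $\square$

## D Proofs of Section 4.4

**Proof of Theorem 4.** We first check that the maps (7) are regular.

The map $f\mapsto\hat{\mathsf P}f-b(f)$ is Lipschitz on the convex set $\{\mathrm{Span}(f)\le L\}$. Where the first entry of $b$ is the maximum, $\mathrm{sd}_{\hat{\mathsf P}}(f)\ge6\sqrt\omega L$. The partial derivatives of that branch are then
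$$
\hat{\mathsf P}(x)\Big(1-6\sqrt\omega\,\frac{f(x)-\hat{\mathsf P}f}{\mathrm{sd}_{\hat{\mathsf P}}(f)}\Big)\ge0 .
$$
The other branch has partial derivatives $\hat{\mathsf P}(x)\ge0$. Integrating along segments shows that the map is monotone on this set.

Also, $V\mapsto f_\lambda$ is monotone, commutes with adding constants, and has $\mathrm{Span}(f_\lambda)\le L$. So (7) is monotone and commutes with constants. By (13), it lies between $\min V$ and $\min\{qV:q\in\mathcal B(\hat{\mathsf P},R)\}$, which gives (14). Thus Lemmas 7 and 8 apply. In particular, the truncation in $f_\lambda$ has no effect at $V=W$.

By Lemma 7(ii), Lemma 7(iii) and $1/N\le\omega L$,
$$
|(\hat{\mathsf P}-\mathsf P)W_\lambda|\le\sqrt{2\omega}\,\mathrm{sd}_{\hat{\mathsf P}}(W_\lambda)+12\omega L\le b(W_\lambda).
$$
By (13), $\tilde\sigma(W)\le qW$ for every $q\in\mathcal B(\mathsf P,R)$. So Term B is at most 0 by (8).

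For Term A, let $q$ and $\lambda\le K$ be primal and dual optimizers for $W$ on $\mathcal B(\mathsf P,R)$. Lemma 7(iii), and Lemma 8 with $\xi=0$, give
$$
b(W_\lambda)\le6\sqrt\omega\,\mathrm{sd}_{\mathsf P}(W_\lambda)+42\omega L\le21\Psi_q(K).
$$
Therefore
$$
qW-\tilde\sigma(W)\le(\mathsf P-\hat{\mathsf P})W_\lambda+b(W_\lambda)\le22\Psi_q(K)+1/N .
$$
Lemma 4 with $\theta=0$ completes the proof. $\square$

## E Auxiliary Lemmas

**Lemma 6** (Duality). *For any distribution $q_0$, any function $V$ and any $R'\ge0$,*
$$
\min_{q\in\mathcal B(q_0,R')}qV=\max_{\lambda\ge0}\{q_0V_\lambda-\lambda R'\}. \tag{13}
$$
*If $\min V=0$ and $\max V\le L$, then $0\le V_\lambda\le\lambda\wedge L$. If also $R'\ge R$, the maximum is attained in $[0,K]$.*

*Proof.* The left side is a feasible, bounded linear program over couplings with first marginal $q_0$. Dualizing its cost constraint gives (13). The upper bounds on $V_\lambda(x)$ follow by taking $y=x$ or a minimizer of $V$.

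The dual objective is 0 at $\lambda=0$. It is negative for $\lambda>L/R$ when $R>0$. It is nonincreasing for $\lambda\ge L/c_{\min}$, because $V_\lambda=V$ there. So a maximizer lies in $[0,K]$. $\square$

We call the maps $\tilde\sigma_s^a$ *regular* if each is monotone, commutes with adding constants, depends on the data only through the samples at $(s,a)$, and satisfies
$$
\min V\le\tilde\sigma_s^a(V)\le\min V+(1-R)\,\mathrm{Span}(V). \tag{14}
$$
The first two properties make $\tilde{\mathbf T}$ a $\gamma$-contraction in the supremum norm. The radii (6) give regular maps, because moving a fraction $R$ of the mass to a minimizer of $V$ costs at most $R$.

**Lemma 7** (Concentration). *For regular maps, $0\le\tilde V\le H$ and $\mathrm{Span}(\tilde V)\le L$. With probability at least $1-\delta$, the following hold for all pairs and all $\lambda\in[0,K]$:*

*(i) $\omega_s^a\le8\iota/(N\mu(s,a))$;*

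*(ii) $|(\hat{\mathsf P}-\mathsf P)W_\lambda|\le\sqrt{2\omega}\,\mathrm{sd}_{\mathsf P}(W_\lambda)+\omega(\lambda\wedge L)+1/N$;*

*(iii) $|\mathrm{sd}_{\hat{\mathsf P}}(W_\lambda)-\mathrm{sd}_{\mathsf P}(W_\lambda)|\le7\sqrt\omega L$.*

*Proof.* By (14), $0\le\tilde V\le H$ and $\mathrm{Span}(\tilde V)\le1+\gamma(1-R)\mathrm{Span}(\tilde V)$. The latter is the stated span bound.

Part (i) is trivial if $N\mu(s,a)\le8\iota$. Otherwise, Chernoff's bound gives $N(s,a)\ge N\mu(s,a)/2$ except with probability $e^{-\iota}$. So (i) fails with probability at most $\delta/2$.

Parts (ii) and (iii) are trivial if $\omega=1$. Condition on all $(s_i,a_i)$, and consider a pair with $\omega=\iota/N(s,a)<1$.

For $u\in[0,H]$, let $V^{s,u}$ be the fixed point of the operator that returns $u$ at $s$ and agrees with $\tilde{\mathbf T}$ elsewhere. It is independent of the next states sampled at $s$. Moreover $V^{s,\tilde V(s)}=\tilde V$, and contraction gives $\|V^{s,u}-V^{s,u'}\|_\infty\le|u-u'|$.

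Take grids of mesh $1/(10N)$ for $u\in[0,H]$ and $\lambda\in[0,K]$. They have at most $11NH$ and $11NK$ points. For each grid function $f=(V^{s,u})_\lambda$, write $v=\mathrm{sd}_{\mathsf P}(f)^2$ and $m=\mathrm{Span}(f)$. Bernstein's inequality, applied to $f$ and to $(f-\mathsf Pf)^2$, gives
$$
|(\hat{\mathsf P}-\mathsf P)f|\le\sqrt{2\omega v}+\tfrac23\omega m,\qquad|\hat{\mathsf P}(f-\mathsf Pf)^2-v|\le m\sqrt{2\omega v}+\omega m^2, \tag{15}
$$
except with probability $4e^{-\iota}$. The union bound over pairs and grid points costs at most $\delta/2$.

Each $\tilde V_\lambda=W_\lambda+\min\tilde V$ is within $1/(5N)$ of a grid function. Passing to it changes the left side of the first inequality by at most $2/(5N)$, each standard deviation by at most $1/(5N)$, and the span by at most $2/(5N)$. This proves (ii).

The second inequality in (15) shows that $(\hat{\mathsf P}(f-\mathsf Pf)^2)^{1/2}$ is within $(\sqrt2+1)\sqrt\omega\,m$ of $\sqrt v$. It is also within $|(\hat{\mathsf P}-\mathsf P)f|\le1.4\sqrt\omega\,m$ of $\mathrm{sd}_{\hat{\mathsf P}}(f)$. For the grid function near $\tilde V_\lambda$ we have $m\le1.4L$. Since $1/N\le\sqrt\omega L$, (iii) follows. $\square$

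**Lemma 8** (Variance under transport). *Let $q\in\mathcal B(\mathsf P,R)$ and $\lambda\in[0,K]$. Put $m=\lambda\wedge L$ and $\xi=qW-\mathsf PW_\lambda+\lambda R$. Then $\xi\ge0$ and*
$$
\mathrm{sd}_{\mathsf P}(W_\lambda)\le\sqrt{2m\,\mathrm{Ent}_q}+\sqrt{m(\lambda R+\xi)} .
$$
*On the event of Lemma 7, it follows that $|(\hat{\mathsf P}-\mathsf P)W_\lambda|\le\Psi_q(\lambda)+\xi+1/N$.*

*Proof.* Couple $X\sim\mathsf P$ and $Y\sim q$ with $\mathbb E\,c(X,Y)\le R$. The slack
$$
Z=W(Y)+\lambda c(X,Y)-W_\lambda(X)
$$
is nonnegative and has mean at most $\xi$. Hence $\xi\ge0$ and $\mathbb E|W_\lambda(X)-W(Y)|\le\lambda R+\xi$. Since $W_\lambda(X)\in[0,m]$, truncating $W(Y)$ at $m$ does not increase this distance. Therefore
$$
\mathbb E\big(W_\lambda(X)-W(Y)\wedge m\big)^2\le m(\lambda R+\xi). \tag{16}
$$

For $m>0$, $x\ge0$ and $y>0$,
$$
x\log\frac xy-x+y=\int_y^x\frac{x-t}{t}\,dt\ \ge\ \frac{(x\wedge m-y\wedge m)^2}{2m}.
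$$
To see the inequality, keep only the part of the integral with $t\le m$. There $1/t\ge1/m$ and $|x-t|\ge|x\wedge m-t|$.

Take $x=W(Y)$ and $y=qW$, and average. This gives $\mathrm{sd}_q(W\wedge m)^2\le2m\,\mathrm{Ent}_q$, which is trivial if $m=0$ or $qW=0$. The first claim follows from (16) and the triangle inequality for standard deviations.

For the second claim, substitute the first into Lemma 7(ii) and use $\sqrt{2\omega m\xi}\le\xi+\omega m/2$. $\square$

**Lemma 9** (Total entropy). *Let $\mathsf Q$ be a Markov kernel on the states, let $\nu=(1-\gamma)\rho+\gamma\nu\mathsf Q$, and let $0\le W\le L$. Then*
$$
\sum_s\nu(s)\,\mathrm{Ent}_{\mathsf Q_s}\le\Lambda\Big(4+\min\big\{\nu[(W-\mathsf QW)_+],\ \nu[(\mathsf QW-W)_+]\big\}\Big).
$$

*Proof.* For every function $f$, we have $\nu(\mathsf Qf-f)=(1-\gamma)(\nu\mathsf Qf-\rho f)$. Hence
$$
|\nu(\mathsf Qf-f)|\le(1-\gamma)\,\mathrm{Span}(f). \tag{17}
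$$
On $(0,L]$ we have $\phi'\le\Lambda$, and the total decrease of $\phi$ is $1/e$. So for $x,y\in[0,L]$,
$$
\phi(x)-\phi(y)\le\Lambda(x-y)_++1 .
$$
In particular, $\mathrm{Span}(\phi(W))\le\Lambda L+1$. Using (17) and $(1-\gamma)L\le1$,
$$
\sum_s\nu(s)\mathrm{Ent}_{\mathsf Q_s}=\nu\big[\mathsf Q\phi(W)-\phi(W)\big]+\nu\big[\phi(W)-\phi(\mathsf QW)\big]\le\Lambda+2+\Lambda\,\nu[(W-\mathsf QW)_+].
$$
Finally, (17) with $f=W$ gives $\nu[(W-\mathsf QW)_+]\le\nu[(\mathsf QW-W)_+]+1$. Since $\Lambda\ge1$, the claim follows. $\square$
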